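# The Limit of Multi-Arm Stack Rearrangement: Two Rounds per Object

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how quickly objects in stack-like containers can be rearranged by several arms working at once. There are $n=wd$ labeled objects in $w$ full stacks of depth $d$, plus one empty stack. In a round, the arms perform pop-and-push actions on disjoint pairs of stacks. As $w,d\to\infty$, almost every instance needs $(2-o(1))n$ rounds, regardless of the number of arms. When $\log d\le w^{1/12}$, this bound is tight: every instance can be solved in $(2+o(1))n$ rounds, and the least number of arms that achieves this is $\Theta(\log_w n)$. That number is exactly two when $d\le\sqrt w/\log^3w$, and exactly three when $\sqrt w\log w\ll d\le w/\log^7w$.

## I. Introduction

Automated garages, container yards and store shelves keep items in stacks, and adding manipulators is a natural way to speed up their operation. Han, Stiffler, Bekris and Yu [1] showed that one arm can rearrange $w$ full stacks of depth $d$, using one buffer stack, in $O(wd\max\{\log w,\log d\})$ actions. They closed by asking whether their techniques extend to several arms, and what effect parallel actions have on optimal solutions.

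Up to $(w+1)/2$ arms can work on separate stacks, so a large speedup seems plausible. The obstacle is that the stacks share only $d$ empty slots, and reaching deep into one stack uses most of them. This paper shows that the resulting limit is two rounds per object. With $n=wd$ and $w,d\to\infty$, the results are as follows.

- With any number of arms, almost every instance needs $(2-o(1))n$ rounds (Theorem IV.1). For $w=o(d)$, so does an explicit instance with fewer than $w^2$ misplaced objects (Proposition IV.1).
- If $\log d\le w^{1/12}$, every instance can be solved in $(2+o(1))n$ rounds (Theorem V.1). In this range, the worst-case optimum with $k$ arms is $\Theta(n+\frac nk\log_wn)$ for every $k$ (Corollary V.2).
- The least number of arms that solves every instance in $(2+o(1))n$ rounds is given below (Corollary V.1). In particular, a dual-arm system stops being asymptotically optimal when $d$ passes $\sqrt w$, up to logarithmic factors.

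| Depth | Least number of arms |
|---|---|
| $d\le\sqrt w/\log^3w$ | $2$ |
| $\sqrt w\log w\ll d\le w/\log^7w$ | $3$ |
| $\log d\le w^{1/12}$ | $\Theta(\log_wn)$ |

**Related Work:** The closest results concern one arm. Szegedy and Yu [2] improved the bound of [1] to $O(3^jn)$ for $d=w^{j/2}$. They arrange the stacks in a table and permute its rows and columns, an idea that is reused here. Geft [3] proved that minimizing the number of actions is NP-hard. Sequential sorting with stacks of unbounded capacity is studied in [4], [5]. The reduction to pebble motion in [1] sends every action through one root vertex, so it does not model simultaneous actions.

Parallel moves have been considered for the Tower of Hanoi [6] and for tabletop rearrangement, where $k$ arms can reduce the makespan by a factor approaching $k$ [7]. For sliding-tile puzzles, Gozon and Yu [8] bound the makespan in terms of the number of empty cells, which is similar in spirit to Lemma III.1. The solver below also borrows block-wise distribution from external sorting [9], backward-reading radix sort [10], and load balancing by a random intermediate placement [11]. No earlier makespan bounds for the multi-arm version of [1] appear to be known.

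## II. Problem Formulation

There are $w$ *main* stacks and one *buffer*. Each has $d$ fixed slots, at depths $1$ (the opening) through $d$ (the bottom). The objects in a stack occupy its deepest slots. An *action* pops the top object of one stack and pushes it onto another stack that is not full. The pop and the push are the two *events* of the action, and each takes place at a slot. A *top segment* of a stack consists of its slots of depth at most some $y$.

A *round* with $k$ arms is a set of at most $k$ actions on pairwise disjoint pairs of stacks. These actions commute, and they are regarded as ordered in some fixed way.

**Problem 1. Multi-Arm Labeled Stack Rearrangement.** The $n=wd$ objects fill the main stacks, and each has its own goal slot in a main stack. Find a sequence of rounds, or *schedule*, that takes all objects to their goals and minimizes the number $T$ of rounds.

The case $k=1$ is the labeled problem of [1] at full occupancy. Collisions between arms are ignored, so the lower bounds remain valid when they are imposed.

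A *random instance* uses a uniformly random bijection from initial slots to goal slots. All asymptotic statements refer to $w\to\infty$ and $d\to\infty$. The abbreviation w.h.p. means with probability tending to $1$, the notation $x\ll y$ means $x=o(y)$, and $\log$ has base $2$.

## III. Structural Analysis

Fix a schedule. In each round, *charge* each stack the average of its numbers of empty slots before and after the round. The charges in a round sum to $d$. A stack that has an event at depth $y$ is charged $y-\frac12$ in that round.

Now fix a moment between two actions, called the *midpoint*. A slot of a main stack is a *core* slot if it is vacated before the midpoint, occupied at the midpoint, and vacated after it. Each core slot has four *principal* events:

1. its first pop;
2. its last push before the midpoint;
3. its first pop after the midpoint;
4. its last push.

The *waste* is the total charge of all pairs (stack, round) that have no principal event.

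**Lemma III.1.** *If all but $z$ main slots are core slots, the waste is at most $d(T-2n+4z)$. In particular, $T\ge2n-4z$.*

*Proof.* A stack has at most one event per round, and $\sum_{y=1}^d(y-\frac12)=d^2/2$. The principal events therefore carry charge at least $4(wd^2/2-zd)=d(2n-4z)$. The total charge is $dT$. ∎

In a random instance, few slots can receive their final objects until nearly all slots have been uncovered. Let
$$\mu=\left\lceil2n\sqrt{\ln(d+1)/d}\,\right\rceil=o(n).$$

**Lemma III.2.** *W.h.p., every schedule solving a random instance has a midpoint for which all but $2\mu+d$ main slots are core slots.*

*Proof.* On average one object starts at its goal, so w.h.p. fewer than $\mu$ do.

Let $A$ be a union of top segments of main stacks with $|A|=n-\mu$. Let $F$ be a union of intervals of slots, at most one per main stack, with $|F|\ge\mu$. The probability that all objects with goals in $F$ start in $A$ is at most
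$$(1-\mu/n)^\mu\le(d+1)^{-4w}.$$
There are at most $(d+1)^{3w}$ pairs $(A,F)$, so w.h.p. this happens for none of them.

Given a schedule, take as midpoint the first moment at which the set $A$ of main slots vacated so far has size $n-\mu$. This moment exists because more than $n-\mu$ objects must move. The set $A$ is a union of top segments.

Let $F$ consist of the slots of $A$ that are occupied at the midpoint and never vacated again. It meets each stack in an interval. The objects in $F$ are at their goals. They have already moved, so they started in $A$. Hence $|F|<\mu$. At most $d$ slots of $A$ are empty at the midpoint, and all remaining slots of $A\setminus F$ are core slots. ∎

The solver needs to correct small sets of objects cheaply. The next lemma adapts the divide-and-conquer method of [1] to segments of unequal length.

**Lemma III.3 (Repair).** *Suppose one stack is empty and the others are full. Choose top segments of distinct full stacks, with $s$ slots in total. Their objects can be redistributed among these segments in any prescribed way that preserves the segment sizes, using $O(s\log w)$ actions. The order within a segment is not controlled. All other objects end in their original slots.*

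*Proof.* Split the segments into two families of nearly equal cardinality. Call an object *wrong* if it is destined for the other family. Both families contain equally many wrong objects.

First bring the wrong objects of each segment to its top, as follows. If there are $j$ of them, move $j$ objects from another full stack $Y$ to the empty stack $B$. Pop the segment, putting wrong objects on $Y$ and the rest on $B$. Return the latter, then the former, and restore $Y$. The cost is linear in the length of the segment.

Next take a segment with the largest number $j$ of wrong objects, and move those objects to $B$. Refill the segment with wrong objects from segments of the other family. Exhaust these donors one at a time, refilling each from $B$. Only the last donor can retain wrong objects. They lie within its top $j$ slots and are brought to its top again in $O(j)$ actions.

This step corrects $2j$ objects at cost $O(j)$, so repeating it removes all wrong objects in $O(s)$ actions. Recursion within the two families has depth $O(\log w)$. ∎

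## IV. Fundamental Bounds on Optimality

Lemmas III.1 and III.2 together give the main lower bound.

**Theorem IV.1.** *W.h.p., a random instance needs at least $2n-8\mu-4d=(2-o(1))n$ rounds, with any number of arms.*

For deep stacks, a small explicit disturbance is equally hard. The *height* of a slot is $d+1$ minus its depth.

**Proposition IV.1.** *Let $d>w\ge2$. For $i,j\le w$, let the object in stack $i$ at height $j$ have its goal in stack $j$ at height $i$. Let all other objects start at their goals. Then $T\ge2n-4w^2-4d$ with any number of arms.*

*Proof.* Every main stack has a misplaced object at height at most $w$. Take as midpoint the first moment at which all main slots above height $w$ have been vacated, and let $i$ be the stack just popped. Its lowest $w$ objects have not moved. Every other main stack must still receive one of them at height $i$. Thus every occupied main slot above height $w$ is a core slot. Apply Lemma III.1 with $z=w^2+d$. ∎

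*Remark.* The proof of Theorem IV.1 needs only that a stack has at most one event per round and that few slots are empty. If at most $h=o(n)$ slots are ever empty, it gives $T\ge(2-o(1))nd/h$. This covers $b$ buffers ($h=bd$) and arms that keep objects in their grippers between rounds ($h=d+k$).

The next question is how many arms are needed to approach $2n$ rounds. The counting argument of [1] gives a first answer.

**Proposition IV.2.** *W.h.p., a random instance needs at least $(\frac12-o(1))\frac nk\log_wn$ rounds with $k$ arms.*

*Proof.* There are at most $2(w+1)^{2s}$ sequences of at most $s$ actions, and each solves at most one of the $n!$ instances. A schedule has at most $kT$ actions. ∎

Counting alone does not detect the threshold near $d=\sqrt w$. For that, the argument uses the fact that a nearly optimal schedule has little waste.

Let $\lambda>0$ be a small absolute constant, and put $\eta=\lambda^2$ and $\ell=\lfloor\lambda d\rfloor$. In the rest of this section, the constants in $O(\cdot)$ and a large constant $C$ are absolute and do not depend on $\lambda$.

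Consider a schedule with $k\le2$ and $T\le(2+\eta)n$, with a midpoint as in Lemma III.2. Append fewer than $\ell$ idle rounds and divide it into $E$ *epochs* of $\ell$ rounds. Then $E\ell=O(n)$, and the waste is $O(\eta nd)$.

A slot is *deep* if its depth exceeds $d/100$. An object is *regular* if its initial slot, its slot at the midpoint, and its goal slot are all deep core slots. At most $(0.03+o(1))n$ objects are irregular.

A regular object takes part in exactly four principal events. They belong to its first move, its last move before the midpoint, its first move after the midpoint, and its last move. Let $e_1\le e_2\le e_3\le e_4$ be their epochs.

A *stop* is the stay of a regular object in a slot between two consecutive moves on the same side of the midpoint. The push and the pop that delimit a stop are not principal.

**Lemma IV.1.** *Let $S(e)$ be the set of deep slots with an event in epoch $e$. Then $S(e)$ is a union of $O(1)$ intervals and has size $O(\ell)$. The set $P$ of pairs $(e_2,e_3)$ of regular objects has size $O(E)$.*

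*Proof.* A stack with a deep event in an epoch has at least $d/100-\ell\ge d/200$ empty slots when the epoch begins. There are at most $200$ such stacks. The slots touched in one stack during an epoch form an interval of length at most $\ell$. This proves the first claim.

Along the core slots of one stack, in order of increasing depth, events of type 2 occur at decreasing times and events of type 3 at increasing times. The number of distinct pairs $(e_2,e_3)$ from that stack is therefore at most twice the number of epochs in which it has a deep event. Summing over stacks gives $|P|\le400E$. ∎

**Lemma IV.2.** *There are sets $\Gamma(e)$ of $O(\sqrt w)$ epochs such that all but $(0.03+O(\lambda))n$ regular objects have the following properties.*

1. *$e_2-e_1\le Cw$ and $e_4-e_3\le Cw$.*
2. *If the object has exactly one stop before the midpoint, then $e_1\in\Gamma(e_2)$.*
3. *If it has exactly one stop after the midpoint, then $e_4\in\Gamma(e_3)$.*

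*Proof.* A stop at depth greater than $\ell$ causes waste at least $\ell$. So only $O(\eta nd/\ell)=O(\lambda n)$ objects have such a stop. Discard them.

For any $y>0$, there are at most $(w+1)y$ slots of depth at most $y$. The stops in these slots have total duration $O(wyn)$. Hence all but $n/100$ objects spend $O(wy)$ rounds in such stops. Taking $y=\ell$ gives property 1.

Now take $y=y_0:=\ell/\sqrt w$. After another $n/100$ objects are discarded, every remaining stop of depth at most $y_0$ begins and ends in epochs at most $C\sqrt w$ apart.

It remains to handle stops deeper than $y_0$. Call a pair (stack, epoch) *busy* if the stack has an event deeper than $y_0$ in that epoch. There are two kinds of busy pairs.

- The stack has at least $y_0/2$ events in the epoch. There are $O(n/y_0)$ such pairs, since the schedule has $O(n)$ events.
- The stack has fewer events. It then has at least $y_0/2$ empty slots throughout the epoch and is idle for at least $\ell/2$ rounds. This causes waste at least $y_0\ell/4$, so there are $O(\eta nd/(y_0\ell))=O(n/y_0)$ such pairs.

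Form a simple graph $H$ on the epochs. Join two distinct epochs if some stop deeper than $y_0$ begins in one and ends in the other. Stops on the same stack are nested or disjoint in time. The edges contributed by one stack therefore form an outerplanar graph on its busy epochs. An outerplanar graph on $v$ vertices has at most $2v$ edges, so $H$ has $O(n/y_0)$ edges.

Call an epoch *heavy* if its degree exceeds $C\sqrt w$. There are $O(n/(C\ell))$ heavy epochs, and each contains at most $2\ell$ actions. For large $C$, at most $n/100$ objects move during heavy epochs. Discard them as well.

Let $\Gamma(e)$ consist of the epochs within distance $C\sqrt w$ of $e$ in time, together with the neighbors of $e$ in $H$ if $e$ is not heavy. A single stop before the midpoint runs from $e_1$ to $e_2$, and a single stop after it runs from $e_3$ to $e_4$. Properties 2 and 3 follow. ∎

**Theorem IV.2.** *There is an absolute constant $\eta>0$ such that, w.h.p., a random instance needs more than $(2+\eta)n$ rounds*

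*(i) with one arm;*

*(ii) with two arms, provided that $d\gg\sqrt w\log w$.*

*Proof.* Let $Z$ be a fixed set of pairs of main slots. Say that $Z$ *captures* an object if it contains the pair formed by the object's initial and goal slots. With $x=\lceil n/100\rceil$,
$$\Pr[Z\text{ captures at least }x\text{ objects}]\le\frac{\binom{|Z|}{x}}{n(n-1)\cdots(n-x+1)}\le\left(\frac{900|Z|}{n^2}\right)^x.\tag{1}$$
Suppose a schedule as above exists. Every regular object starts in $S(e_1)$ and ends in $S(e_4)$. In the sets $Z$ below, only main slots are retained.

*(i)* A regular object that moves only twice has $(e_1,e_4)=(e_2,e_3)\in P$. It is captured by
$$Z=\bigcup_{(e,e')\in P}S(e)\times S(e'),$$
which has size $O(E\ell^2)=O(n^2/w)$.

The sets $S(e)$ and $P$ can be specified by $O(E\log n)=o(n\log w)$ bits. By (1) and a union bound over all specifications, w.h.p. no such $Z$ captures $x$ objects. Then at least $0.95n$ objects move three or more times. This requires $2.85n$ rounds, a contradiction.

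*(ii)* Consider a regular object that has the properties in Lemma IV.2 and moves at most four times. It moves only once before the midpoint, or only once after it, or exactly twice on each side. Thus $(e_1,e_4)$ lies in the set
$$Q=\bigcup_{(e,e')\in P}\Big(\{e\}\times[e',e'+Cw]\;\cup\;[e-Cw,e]\times\{e'\}\;\cup\;\Gamma(e)\times\Gamma(e')\Big)$$
of $O(Ew)$ pairs of epochs. The object is captured by $Z=\bigcup_{(e,e')\in Q}S(e)\times S(e')$, and
$$|Z|=O(Ew\ell^2)=O(\lambda n^2).$$
For small $\lambda$, the bound in (1) is at most $2^{-x}$.

The sets $S(e)$, $P$ and $\Gamma(e)$ determine $Z$. Since $E=O(w/\lambda)$, they can be specified by
$$O(E\log n+E\sqrt w\log E)=o(n)$$
bits. This is where $d\gg\sqrt w\log w$ is used. A union bound shows that w.h.p. no such $Z$ captures $x$ objects.

Consequently, at most $(0.07+O(\lambda)+o(1))n\le0.1n$ objects move four times or fewer. The schedule therefore has at least $4.5n$ actions, while two arms perform at most $2(2+\eta)n$. This is a contradiction. ∎

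## V. Asymptotically Optimal Solvers

The solver makes two passes over the stacks. In a pass, one stack at a time is emptied while the previous one is refilled. The objects in transit are sorted near the tops of other stacks, which requires very few empty slots.

Three regimes are treated together:
$$\text{(a) }d\le\sqrt w/\log^3w,\qquad\text{(b) }d\le w/\log^7w,\qquad\text{(c) }\log d\le w^{1/12}.$$
Put $\rho=\lceil\log^2w\rceil$ in (a) and (b), and $\rho=\lceil w^{1/12}\rceil$ in (c). Define
$$f=\left\lfloor\frac{\sqrt w}{2\rho^2}\right\rfloor,\quad p=2\rho f,\quad m=2\rho^3,\quad M=mf=p\rho^2,\quad t=\left\lceil\frac{4d}p\right\rceil.$$
Then $p\sim\sqrt w/\rho$, $m\le f$, and $\log w=o(\rho)$. Moreover, $u:=w-pM$ satisfies $0\le u\le4\rho^2\sqrt w$, and $f(t-1)=O(d/\rho)$. In regime (a), $t=1$.

A *load* is a sequence of $d$ objects. A *page* is a top segment of a *helper* stack, with one page per helper. A *rack* of page size $t'\in\{1,t\}$ is a list of $\lfloor d/t'\rfloor$ *full-size* pages of $t'$ slots each, followed by a *short* page of $d\bmod t'$ slots. A rack holds one load.

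A rack is *read* by emptying its pages in list order. To *write* a load, the objects that precede its last $d\bmod t'$ objects are given *tags* in advance. At most $f+1$ different tags are used, each on a multiple of $t'$ objects. A tagged object is pushed onto the partly filled page of its tag if there is one, and otherwise onto the next unused page in the list. The last $d\bmod t'$ objects go onto the short page.

**Lemma V.1.** *Let $R_1,\dots,R_{k-1}$ be disjoint, filled racks. Take a full source stack and an empty destination stack, neither of them a helper. With $D=(f+1)(t-1)+1$, $k$ arms can perform the following* batch *in $d+(k-1)D$ rounds: write the source into $R_1$, write the old load of each $R_i$ with $i<k-1$ into $R_{i+1}$, and push the old load of $R_{k-1}$ onto the destination.*

*Proof.* Arm $i<k$ writes $R_i$, and arm $i+1$ reads it. Each arm works for $d$ consecutive rounds. Arm $i$ starts $D$ rounds after arm $i+1$.

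When arm $i$ makes its $s$-th move, arm $i+1$ has completed $\min\{d,s-1+D\}$ moves in earlier rounds. Suppose the move is onto a full-size page, and that $j$ pages have been used, including this one. At most $f+1$ of them are partly filled, so
$$jt'\le s+(f+1)(t'-1)\le s-1+D.$$
Also $jt'\le d$. Thus all $j$ pages were completely read in earlier rounds.

If the move is onto the short page, then $s-1+D\ge d$, so the whole rack has been read. In both cases the push is permissible, and no two arms touch the same stack in a round. ∎

After a batch, the source is empty and all other stacks are full. Lemma III.3 can therefore be applied between batches.

A *level* is a collection of $r$ racks that take turns serving as one of the $R_i$. It delays its loads by $r$ batches. A *lot* is a run of $r$ consecutive loads. Once a lot has been written, it occupies exactly these racks. Its pages can then be regrouped into $r$ new racks, in any order, without moving any object. A *conveyor* is a chain of $k-1$ levels, and its delay $\Delta$ is its total number of racks.

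Write $d=at+c$ with $0\le c<t$.

**Lemma V.2.** *There is a conveyor with the following property. Suppose the objects of $M$ consecutive input loads are assigned bijectively to the slots of a list of $M$ target stacks. After a delay of $\Delta$ batches, they emerge as one load per target, in list order. Each load is in order of decreasing assigned depth, except possibly for the order of its last $c$ objects.*

*The conveyor uses at most $2$, $3$ and $O(\log_wn)$ arms in regimes (a), (b) and (c), respectively. It has $\Delta=M+O(\rho^3)$ and uses at most $(\frac14+o(1))w$ helpers. A batch takes $(1+o(1))d$ rounds, and repairs take $o(Md)$ actions per $M$ loads.*

*Proof.* Three kinds of level are used.

*Free levels.* The page size is $1$, and a single tag is used. Regrouping the pages permutes a lot arbitrarily.

*Splitting levels.* The page size is $t$. A lot consists of the objects assigned to $r$ targets. The targets are divided into at most $f$ classes, and the level outputs the lot class by class.

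Call an object *loose* if its assigned depth is at most $c$. Consider the first $at$ objects of an incoming load. For each class, tag the largest possible multiple of $t$ of its non-loose objects with that class. Tag the remaining objects with $*$. Their number is also a multiple of $t$.

When the lot has been written, the $*$-pages and the short pages hold at most $r(f+2)(t-1)=O(rd/\rho)$ objects. Each target has $at$ non-loose objects, so the non-loose objects of each class on these pages number a multiple of $t$. Apply Lemma III.3 so that each $*$-page holds non-loose objects of one class, and each short page holds the loose objects of one target. The cost is $O(rd\log w/\rho)=o(rd)$.

A class of $j$ targets now occupies $ja$ full-size pages and $j$ short pages. These are regrouped into $j$ consecutive racks.

*Radix levels.* These are used only when $t\ge2$, in which case $a\ge p/8-1\ge f$. Each has one rack of page size $t$. Its input is the load of one target, with the loose objects last.

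Let $L=\lceil2\log d/\log(f/2)\rceil$. There exist $at$ distinct words in $\{1,\dots,f\}^L$ such that, in each position, each symbol occurs a multiple of $t$ times. To see this, write $a=a_1+\dots+a_f$ with every $a_j\le2a/f$. Fill each position independently with a random arrangement containing $a_jt$ copies of symbol $j$. Two given words coincide with probability at most $(2/f)^L\le d^{-2}$, so some outcome has no repeated word.

Give these words, in lexicographic order, to the objects assigned to depths $d,d-1,\dots,c+1$. The $i$-th radix level tags an object by the $i$-th symbol from the end of its word. It lists the pages tag by tag, with the pages of each tag in reverse order of use. The objects of each tag thus leave in the reverse of their arrival order.

Suppose the input is lexicographically monotone in the last $i-1$ symbols. Listing the tags in the opposite direction makes the output monotone in the last $i$ symbols. The direction at the first level is chosen so that the output of level $L$ is increasing. Loose objects pass through the short pages and remain last.

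The conveyor is assembled as follows.

- If $t=1$, use one free level with $M$ racks. This needs two arms and covers regime (a).
- If $t\ge2$ in regime (b), use a splitting level with $M$ racks and $f$ classes of $m$ targets. Follow it by a free level with $m$ racks. This needs three arms.
- If $t\ge2$ in regime (c), use the same first level. Follow it by a splitting level with $m$ racks and $m\le f$ classes of one target each, and then by $L$ radix levels. This needs $L+3$ arms, and $L+3=O(\log_wn)=o(\rho)$.

The first level has at most $M(p/4+1)=(\frac14+o(1))w$ pages. The later levels have $md=O(w/\log w)$ pages in regime (b), and at most $(m+L)(p/4+1)=o(w)$ in regime (c).

If $t=1$, a batch takes $d+1$ rounds. Otherwise $D=O(d/\rho)$ and $k=o(\rho)$, so it takes $(1+o(1))d$ rounds. ∎

Let $\sigma$ be the permutation of $\{1,\dots,p\}$ that shifts each of its two halves cyclically by one.

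**Lemma V.3 (Pass).** *Let $G_1,\dots,G_p$ be disjoint groups of $M$ main stacks, and let the buffer be empty. Assign the objects of each $G_i$ bijectively to the slots of $G_{\sigma(i)}$. With the arms of Lemma V.2, $(1+o(1))n$ rounds suffice to bring every such object to its assigned stack, and to its assigned slot if that slot has depth greater than $t$. All other stacks end unchanged.*

*Proof.* First process the $N=pM/2\sim w/2$ stacks of $G_1,\dots,G_{p/2}$, taking the helpers from the other groups. Number these $N$ stacks $s_1,\dots,s_N$, with indices modulo $N$, so that
$$G_{\sigma(i)}=\{s_{x+\Delta-1}:(i-1)M<x\le iM\}.$$
The block $\{s_x:(i-1)M<x\le iM\}$ differs from $G_i$ in $|\Delta-1-M|=O(\rho^3)$ stacks. One repair on $O(p\rho^3)$ stacks puts the objects of every $G_i$ into its block. It takes $O(\rho^2\sqrt w\,d\log w)=o(n)$ actions.

Run $N+\Delta$ batches with the successive sources
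$$s_1,\dots,s_N,\;s_1,\dots,s_{\Delta-1},\;\text{buffer}.$$
The first destination is the buffer. Every later destination is the preceding source.

The first $\Delta$ output loads consist of the original contents of the pages. They land in the buffer and in $s_1,\dots,s_{\Delta-1}$, and the last $\Delta$ batches feed them back into the racks. These loads are always written with a single tag and are not sorted.

For $1\le x\le N$, output load $x+\Delta$ lands in $s_{x+\Delta-1}$. By Lemma V.2, it can be made to consist of the objects assigned to that stack, correctly ordered below depth $c$. The buffer ends empty.

A further repair returns the original contents of each page to that page, using $O(\Delta d\log w)=o(n)$ actions. Each helper is now unchanged except for the order within its top $t$ slots.

These steps take $(\frac12+o(1))n$ rounds. Repeat them with the two halves exchanged. ∎

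**Theorem V.1.** *Every instance can be solved in $(2+o(1))n$ rounds*

*(a) with two arms, if $d\le\sqrt w/\log^3w$;*

*(b) with three arms, if $d\le w/\log^7w$;*

*(c) with $O(\log_wn)$ arms, if $\log d\le w^{1/12}$.*

*Proof.* Set aside $u$ *spare* main stacks, and divide the others into $p$ *rows* of $M$ stacks. Independently and uniformly at random, divide each row into $p$ numbered *cells* of $\rho^2$ stacks. The $j$-th cells of all rows form *column* $j$.

Let $x_{ij}$ count the objects that start in row $i$ and have goals in column $j$. Let $y_{iv}\le d$ count those that start in row $i$ and have goals in the non-spare stack $v$. Each such stack belongs to column $j$ with probability $1/p$, and these events have nonpositive pairwise covariances. Hence
$$\mathbb E\,x_{ij}=\frac1p\sum_vy_{iv}\le\rho^2d,\qquad\operatorname{Var}x_{ij}\le\frac1p\sum_vy_{iv}^2\le\rho^2d^2.$$
The sum of $\rho^2d-\mathbb E\,x_{ij}$ over all $i,j$ counts objects that start in a row and have spare goal stacks, so it is at most $ud$. Some choice of cells therefore satisfies
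$$\sum_{i,j}\max\{0,\rho^2d-x_{ij}\}\le p^2\rho d+ud\le n/\rho+ud.\tag{2}$$
Fix this choice and proceed in four steps.

1. *Row pass.* Of the objects counted by $x_{ij}$, assign $\min\{x_{ij},\rho^2d\}$ to the cell in row $\sigma(i)$ and column $\sigma^{-1}(j)$, filling one stack at a time. Assign the leftover objects of row $i$ to the remaining slots of row $\sigma(i)$. Apply Lemma V.3 to the rows.

2. *Repair.* Call a stack *dirty* if it is spare or has received a leftover object. By (2), at most $w/\rho+2u+p^2$ stacks are dirty. Every other stack in column $\sigma^{-1}(j)$ holds only objects with goals in column $j$. One repair on the dirty stacks makes this true of all stacks in that column, for every $j$, and gives each spare stack its own objects. It takes $O((n/\rho+ud)\log w)=o(n)$ actions.

3. *Column pass.* Apply Lemma V.3 to the columns, assigning every object to its goal slot.

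4. *Final ordering.* Only the spare stacks and the top $t$ slots of the other stacks can still be out of order. By [1, Sec. IV], any labeled instance with $w'\ge2$ full stacks of depth $d'$ and one buffer is solvable in $O(w'd'\max\{\log w',\log d'\})$ actions. Apply this to the spare stacks together with two others. If $t\ge2$, apply it also to the top $t\le8d/p$ slots of all main stacks. The cost is $O(((u+2)d+n/p)\log n)=o(n)$.

Steps 1 and 3 take $(1+o(1))n$ rounds each. ∎

**Corollary V.1.** *The least number of arms that solves every instance in $(2+o(1))n$ rounds is two if $d\le\sqrt w/\log^3w$, three if $\sqrt w\log w\ll d\le w/\log^7w$, and $\Theta(\log_wn)$ if $\log d\le w^{1/12}$.*

*Proof.* Combine Theorem V.1 with Theorem IV.2 and Proposition IV.2. ∎

**Corollary V.2.** *If $\log d\le w^{1/12}$, then for every $k\ge1$ the optimal number of rounds with $k$ arms is $\Theta(n+\frac nk\log_wn)$, both in the worst case and w.h.p. for a random instance.*

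*Proof.* A round with $K=O(\log_wn)$ arms can be split into $\lceil K/k\rceil$ rounds with $k$ arms, so Theorem V.1(c) gives the upper bound. Theorem IV.1 and Proposition IV.2 give the lower bound. ∎

Some upper limit on $d$ is unavoidable in Theorem V.1. At most $(w+1)/2$ arms can work in a round, so Proposition IV.2 rules out $O(n)$ rounds when $\log_wd\gg w$.

## VI. Conclusion

This paper shows that the shared empty space limits multi-arm stack rearrangement to two rounds per object, for almost all instances with many stacks of growing depth. The limit is attained whenever $\log d\le w^{1/12}$. Two or three arms already attain it when $d\le w/\log^7w$. The results are asymptotic, and the schedules do not address the geometry of the arms.

Several questions remain. The exact number of arms is not determined in the window between $\sqrt w/\log^3w$ and $\sqrt w\log w$, or for depths beyond $w/\log^7w$. The optimal constant for the column-labeled problem of [1] is also open, since Lemma III.2 relies on each object having a specified goal slot.
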